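# Robust Regression on Well-Conditioned Designs and Its Computational Breakdown Point

Claude

*Autonomous unpublished manuscript*

Recovery guarantees for regression with adversarially corrupted responses commonly rest on subset strong convexity and smoothness. Suppose that these properties hold with condition number $\kappa$ on all subsets containing an $\alpha$ fraction of the samples. The coefficients are then identifiable up to corruption ratio $(1-\alpha)/2$, however large $\kappa$ is. This article shows that, under the randomized Exponential Time Hypothesis, polynomial-time algorithms tolerate a corruption ratio of only $\Theta_\alpha(1/\kappa)$. The lower bound holds for constant $\kappa$, with clean covariates, a known corruption ratio and no dense noise. It is also sharp relative to $\ell_1$ regression. On our designs, $\ell_1$ regression corrects every pattern of $(1-O(\sqrt\gamma))\gamma n$ corruptions, while no polynomial-time algorithm corrects $\gamma n$. The proof encodes a satisfying assignment as a subspace over a finite field and derives the conditioning from a strengthened uncertainty principle.

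Additional Key Words and Phrases: Robust regression, adversarial corruption, breakdown point, exact recovery, computational hardness, uncertainty principle

## 1 INTRODUCTION

A few wrong responses can ruin a least-squares fit, and there are exponentially many candidates for the set of wrong ones. Robust least-squares regression (*RLSR*) asks when this search can be avoided. One observes $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ and $y=X^T\beta^*+u+\varepsilon$, where $u$ has at most $\gamma n$ nonzero entries and $\varepsilon$ is dense noise. The goal is to recover $\beta^*$.

Zhang, Lei, Zhao, Boedihardjo and Lu [27] ask for an efficient method that is not told $\gamma$ and has a recovery guarantee without restrictive distributional assumptions. Following Bhatia, Jain and Kar [4], they assume Subset Strong Convexity (*SSC*) and Subset Strong Smoothness (*SSS*). Both papers require a ratio of these constants to be small. Identifiability needs only a positive SSC constant. This leaves a basic question: *is a constant subset condition number enough for efficient exact recovery?*

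We show that it is not. A proof has to overcome three difficulties. (1) *Conditioning in every direction.* Reductions built from local gadgets have directions that affect very few samples, and SSC forbids these. (2) *Uniqueness with an exact fit.* One vector must fit a $1-\gamma$ fraction of the responses exactly, and every other vector must fit few of them. The reduction has to arrange this without knowing that vector. (3) *Constants.* The condition number must not grow with the instance. To match known algorithms, it must be $O(1/\gamma)$.

Our main contributions are as follows. The hardness statements assume the randomized Exponential Time Hypothesis (ETH).

— *Proving that exact recovery is hard under SSC and SSS.* For all constants $\alpha\in(0,1)$ and $\gamma\in(0,1/2)$, no polynomial-time algorithm solves noiseless RLSR on designs with subset condition number $O(1/(\alpha^4\gamma))$. Even relative error $1/20$ is out of reach (Theorem 5.7).

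— *Determining the computational breakdown point.* At condition number $\kappa$, the largest corruption ratio that can be handled in polynomial time is $\Theta_\alpha(1/\kappa)$. This order is attained without knowledge of $\gamma$ (Theorem 5.8).

— *Showing that $\ell_1$ regression is asymptotically optimal.* On the hard designs, it tolerates a $1-O(\sqrt\gamma)$ fraction of the corruption ratio at which all polynomial-time algorithms fail (Theorem 5.7).

Section 2 reviews earlier work and Section 3 formulates the problem. Section 4 describes the reduction, Section 5 analyzes it, and Section 6 concludes. Appendix A treats dense noise.

## 2 RELATED WORK

The relevant work falls into two groups: recovery guarantees and computational lower bounds.

### 2.1 Robust Regression Models

Candès and Tao [8] introduced $\ell_1$ decoding under restricted isometry. For Gaussian designs it tolerates a corruption ratio of about $0.239$ [13, 21]. Hard thresholding was analyzed under SSC and SSS in [4], and with an estimated corruption ratio in [27]. Sum-of-squares methods tolerate more corruption when the covariates are *certifiably* anti-concentrated [2, 20]. Our covariates are anti-concentrated and have a known covariance, so these two properties alone are not enough. The positive half of Theorem 5.8 is the standard null space argument, and we claim no novelty for it.

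### 2.2 Computational Lower Bounds

Satisfying the largest number of real linear equations is NP-hard, even approximately [1, 16]. Robust subspace recovery is hard under the Small-Set Expansion Hypothesis [17]. These results do not provide well-conditioned regression designs. Kudria and Luo [22] recently proved that decoding below half the minimum distance is hard over every fixed finite field. Minimum distance corresponds to identifiability, and gives no quantitative conditioning. Bhattiprolu et al. [5] proved inapproximability of the sparsest vector in a real subspace, and they describe the obstacle that local gadgets pose for analytic notions of sparsity.

For sparse regression, lower bounds involving conditioning appear in [28] and [23]. The latter shows, under a small-set expansion assumption, that the sparsity needed to reach a prescribed objective value grows almost linearly with the restricted condition number. For corrupted responses with Gaussian covariates, lower bounds are known in restricted models such as statistical queries [10, 11]. To our knowledge, no earlier result gives worst-case hardness of noiseless recovery with both a constant corruption ratio and constant SSC and SSS parameters.

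Several ingredients of our proof have known origins. Subexponential reductions to analytic sparsity problems appear in [3, 18], and the grouping of variables and clauses is in the spirit of [9, 15]. Subgroups are the extremizers of the Donoho–Stark uncertainty principle [12]. Lemma 5.1 combines Gowers's dependent random choice argument [14] with a pigeonhole argument from sum-product theory [6].

## 3 PROBLEM FORMULATION

Until Appendix A, the model is

$$y=X^T\beta^*+u,\qquad \|u\|_0\le\gamma n. \tag{1}$$

Inputs are rational, and running time is measured in their bit length. For $S\subseteq[n]$, the matrix $X_S$ consists of the columns indexed by $S$.

**Definition 3.1 (Subset Conditioning).** Let $\zeta_\alpha=\min_{|S|\ge\alpha n}\lambda_{\min}(X_SX_S^T)$. The design $X$ is *$(\alpha,\kappa)$-conditioned* if $0<\lambda_{\max}(XX^T)\le\kappa\,\zeta_\alpha$.

Thus the SSS constant at any level is at most $\kappa$ times the SSC constant at any level above $\alpha$.

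**Definition 3.2 (Null Space Property).** The design $X$ has the *null space property at level $\gamma'$* if
$$\|X_S^Tv\|_1<\tfrac12\|X^Tv\|_1\qquad\text{for all } v\ne0 \text{ and all } |S|\le\gamma'n.$$
For $\gamma'\le0$ this imposes no condition.

Under this property, $\ell_1$ regression, which minimizes $\|y-X^T\beta\|_1$, corrects any $\gamma'n$ corruptions. Indeed, with $S=\operatorname{supp}(u)$,

$$\|y-X^T(\beta^*+v)\|_1-\|y-X^T\beta^*\|_1\ \ge\ \|X^Tv\|_1-2\|X_S^Tv\|_1>0. \tag{2}$$

The *randomized ETH* states that, for some $\epsilon>0$, no bounded-error randomized algorithm decides 3-SAT on $s$ variables in time $O(2^{\epsilon s})$. We use the following published results.

* **(F1)** [7] Under randomized ETH, the same statement holds for 3-CNF formulas promised to have at most one satisfying assignment.
* **(F2)** [19] For each $\epsilon>0$, a 3-CNF formula on $s$ variables can be written in time $2^{\epsilon s}\mathrm{poly}(s)$ as a disjunction of at most $2^{\epsilon s}$ 3-CNF formulas on the same variables, each with $O_\epsilon(s)$ clauses.
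* **(F3)** (Plünnecke [25]) If $A$ is a finite nonempty subset of an abelian group and $|A+A|\le M|A|$, then its $j$-fold sumset satisfies $|jA|\le M^j|A|$.
* **(F4)** (Berry–Esseen [24]) Consider a sum of independent centered variables bounded by $B$, with total variance $\varsigma^2$. Its distribution function is within $B/\varsigma$ of that of $\mathcal N(0,\varsigma^2)$.
* **(F5)** (Vapnik–Chervonenkis [26]) For $n$ independent samples, the expected largest deviation between empirical and true probabilities over a class of VC dimension $d$ is $O(\sqrt{d/n})$.

Table 1. Notation for the Reduction

| Notation | Meaning |
|---|---|
| $\Pi,\ \Sigma,\ \Omega=\Pi\sqcup\Sigma$ | sites, labels, and their union |
| $q$ | a prime depending only on $\alpha$ and $\gamma$ |
| $G=\mathbb F_q^R,\ N=q^R$ | ambient space and its size |
| $H,\ h=\mathbf 1_H$ | hidden subspace of dimension $r$, and its indicator |
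| $K=q^r,\ K'=q^{R-r}$ | sizes of $H$ and $H^\perp$ |
| $W,\ V$ | a space of real functions on $G$, and a hyperplane in it |

## 4 PROPOSED METHODOLOGY

The indicator of a subspace $H$ is sparse, and so is its Fourier transform. We construct a function space $W$ containing $h=\mathbf 1_H$ in which no function orthogonal to $h$ is even approximately sparse on both sides. Each regression sample adds up a few random values of a function and of its transform. This sum usually vanishes exactly on $h$, and it is anti-concentrated on the functions orthogonal to $h$.

### 4.1 From Formulas to Labelings

**Definition 4.1 (Labeling Instance).** An instance consists of nonempty sets $\Pi$ of *sites* and $\Sigma$ of *labels*, a *type* for each element of $\Omega=\Pi\sqcup\Sigma$, and maps $f_1,\dots,f_D:\Omega\to\Omega$ that send sites to sites and labels to labels. A *solution* is a type-preserving map $\sigma:\Pi\to\Sigma$ with $\sigma(f_e(j))=f_e(\sigma(j))$ for all $e$ and $j$.

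Fix an integer $k$, and consider a 3-CNF formula with $s$ variables and $m$ clauses. Add dummy variables that are forced to be true, and repeat literals and clauses, so that each clause has three literal slots and both counts are divisible by $k$. Split the variables into groups of $k$, and do the same with the clauses. These groups are the sites.

* Variable groups have type $0$. The labels of type $0$ are the strings in $\{0,1\}^k$.
* A clause group has $3k$ slots. Its type $\tau$ records, for each slot, the sign of the literal and the position of the variable in its group. The labels of type $\tau$ are the tuples $(\tau,b_1,\dots,b_{3k})$, with $b_e\in\{0,1\}^k$, for which all $k$ clauses hold when slot $e$ reads its variable from $b_e$.
* For $e\le 3k$, the map $f_e$ sends a clause group to the variable group of its $e$th slot, and sends $(\tau,b_1,\dots,b_{3k})$ to $b_e$. It fixes all elements of type $0$.

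In a solution, the label of a clause group must list the labels of its variable groups. Solutions therefore correspond bijectively to satisfying assignments. Moreover,

$$|\Pi|\le (s+m)/k+3,\qquad |\Sigma|\ \text{depends only on } k. \tag{3}$$

### 4.2 From Labelings to a Function Space

Let $q$ be an odd prime and $G=\mathbb F_q^\Omega\times\mathbb F_q^\Omega$. Put $R=2|\Omega|$ and $r=2|\Sigma|$, and define $N,K,K'$ as in Table 1. A *cone* is a subset of $G$ closed under multiplication by nonzero scalars.

The construction uses a *histogram* $\mu\in\mathbb Z_{\ge0}^\Sigma$ with $\sum_b\mu_b=|\Pi|$. It is a guess for the number of sites that receive each label. For a type $\tau$ and a set $B\subseteq\Omega$, define the integer
$$d_\tau(B)=\#\{\text{sites of type }\tau\text{ in }B\}-\sum_{\text{labels } b\in B\text{ of type }\tau}\mu_b .$$
Call $z\in\mathbb F_q^\Omega$ *balanced* if $d_\tau(\{\omega:z_\omega=\lambda\})=0$ for all $\tau$ and all $\lambda\in\mathbb F_q$. Let $\mathcal B$ be the set of $(z,w)\in G$ with $z$ balanced.

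The *moves* are the following permutations of $G$:

$$a\mapsto\lambda a\quad(\lambda\ne0),\qquad (z,w)\mapsto(z+w,w),\qquad (z,w)\mapsto(z,w+P(z)). \tag{4}$$

Here $P(z)$ ranges over $z$, the coordinatewise square $z^2$, and the pullbacks $z\circ f_e$.

**Definition 4.2 (Function Space).** $W$ is the space of functions $F:G\to\mathbb R$ that are invariant under all moves and vanish outside $\mathcal B$.

A basis of $W$ consists of the indicators of the orbits contained in $\mathcal B$. It can be computed in time $\mathrm{poly}(N)$.

For a map $\sigma:\Pi\to\Sigma$, let $H_\sigma=\{z: z_j=z_{\sigma(j)}\text{ for all }j\in\Pi\}$. If $\sigma$ is a solution with histogram $\mu$, then all elements of $H_\sigma$ are balanced and every $P$ maps $H_\sigma$ into itself. Hence $H=H_\sigma\times H_\sigma$ has dimension $r$, and $h=\mathbf 1_H$ belongs to $W$.

For a function $F$ that is invariant under nonzero scalars, define

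$$\tilde F(\xi)=\frac1K\sum_{a\in G}F(a)e^{2\pi i\,a\cdot\xi/q}=\frac1K\sum_{a\in G}F(a)\chi(a,\xi), \tag{5}$$

where $\chi(a,\xi)=1$ if $a\cdot\xi=0$ and $\chi(a,\xi)=-1/(q-1)$ otherwise. The second form follows by averaging over scalars, and it shows that the transform is rational. We use the Euclidean norms
$$\|F\|^2=\frac1K\sum_aF(a)^2,\qquad \|\Phi\|_*^2=\frac1{K'}\sum_\xi\Phi(\xi)^2 .$$
Parseval's identity reads $\|\tilde F\|_*=\|F\|$. Also $\|h\|=1$ and $\tilde h=\mathbf 1_{H^\perp}$.

### 4.3 From the Function Space to Regression

Fix $\alpha\in(0,1)$ and $\gamma\in(0,1/2)$. Choose a rational $\theta$ with $(1-\gamma)\gamma/2\le\theta<\gamma/2$, so that $\gamma/4\le\theta<1/4$.

Form random sets $Q,Q'\subseteq G$ by including each point independently, with probability $\theta/K$ for $Q$ and $\theta/K'$ for $Q'$. Define

$$\ell(F)=\frac1\theta\Big(\sum_{a\in Q}F(a)+\sum_{\xi\in Q'}\tilde F(\xi)\Big),\qquad \bar\ell(F)=\mathbb E\,\ell(F),\qquad V=W\cap\ker\bar\ell. \tag{6}$$

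Independence gives

$$\operatorname{Var}\ell(F)\le 2\|F\|^2/\theta. \tag{7}$$

Writing $J=|Q\cap H|+|Q'\cap H^\perp|$, we also have

$$\ell(h)=J/\theta,\qquad \mathbb EJ=2\theta,\qquad \mathbb EJ(J-1)\le4\theta^2,\qquad\bar\ell(h)=2. \tag{8}$$

---
**ALGORITHM 1:** Labeling via Robust Regression

**Input:** A labeling instance, a histogram $\mu$, and a regression algorithm $\mathcal A$.
**Output:** A map $\hat\sigma:\Pi\to\Sigma$.

1. Compute $W$. Stop if $\bar\ell$ vanishes on $W$.
2. Let $F_0$ be the element of least norm in $\{F\in W:\bar\ell(F)=2\}$.
3. Compute a rational orthogonal basis $F_1,\dots,F_p$ of $V$ with norms in $[1,2]$.
4. Draw $n=N^6$ independent copies $\ell_1,\dots,\ell_n$ of $\ell$.
5. Set $x_i=(\ell_i(F_1),\dots,\ell_i(F_p))^T$ and $y_i=-\ell_i(F_0)$.
6. Compute $\hat\beta=\mathcal A(X,y)$ and $\hat F=F_0+\sum_j\hat\beta_jF_j$. If $p=0$, set $\hat F=F_0$.
7. For each site $j$, let $\hat\sigma(j)$ be a label $b$ maximizing $\#\{(z,w):\hat F(z,w)\ge\frac12,\ z_j=z_b\}$.

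---

Apart from the call to $\mathcal A$, the algorithm takes time $\mathrm{poly}(N)$.

Suppose that $\mu$ is the histogram of a solution. Then $h-F_0\in V$, and we define $\beta^*$ by $h=F_0+\sum_j\beta_j^*F_j$. Since $F_0\perp V$,

$$\|\beta^*\|_2\le\|h-F_0\|\le1,\qquad y_i-x_i^T\beta^*=-\ell_i(h). \tag{9}$$

By (8), each response is exactly correct with probability at least $1-2\theta$.

## 5 THEORETICAL RECOVERY ANALYSIS

Lemmas 5.1–5.3 prove the uncertainty principle for $W$. Lemmas 5.4–5.6 turn it into properties of the design. In Lemmas 5.2–5.6, *the labeling instance has exactly one solution $\sigma$, and $\mu$ is its histogram*. All lower bounds on $q$ are independent of the instance.

Write $I(A,B)$ for the number of pairs $(a,\xi)\in A\times B$ with $a\cdot\xi=0$.

**Lemma 5.1.** *For $t\ge1$ and $\epsilon\in(0,1)$, there are $c\in(0,1)$ and $q_0$ such that the following holds for all primes $q\ge q_0$ and all $0<r<R$. Let $A,B$ be cones with $|A|\le tK$, $|B|\le tK'$ and $I(A,B)\ge\epsilon N$. Then some $r$-dimensional subspace $E$ satisfies $|A\cap E|\ge cK$.*

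*Proof.* Remove $0$ from $B$. This loses at most $tN/q$ pairs, so $I(A,B)\ge\epsilon N/2$ for large $q$. With $\rho=\epsilon/(2t^2)$, it follows that
$$|A|\ge\rho K,\qquad |B|\ge\rho K',\qquad I(A,B)\ge\rho|A||B|.$$

Let $\phi(a)$ be the fraction of $B$ orthogonal to $a$. Put $\delta=\rho^2/32$ and $Z=\{a\in G:\phi(a)\ge\delta\}$. The cone $B$ is a union of $|B|/(q-1)$ punctured lines. For uniform $a\in G$, the events that $a$ is orthogonal to these lines are pairwise independent, each with probability $1/q$. Thus $\mathbb E\phi=1/q$ and $\operatorname{Var}\phi\le1/|B|$. For $q\ge2/\delta$, Chebyshev's inequality gives

$$|Z|\le\frac{4N}{\delta^2|B|}\le\frac{4K}{\delta^2\rho}. \tag{10}$$

Call an ordered pair $(a,a')\in A^2$ *bad* if less than a $\delta$ fraction of $B$ is orthogonal to both points. If the pair is not bad, then $a+a'\in Z$.

Choose $\xi\in B$ uniformly and put $A_1=A\cap\xi^\perp$. Then $\mathbb E|A_1|^2\ge\rho^2|A|^2$, and the expected number of bad pairs in $A_1^2$ is at most $\delta|A|^2$. So for some $\xi$,
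$$|A_1|^2-16\,\#\{\text{bad pairs in }A_1^2\}\ge\rho^2|A|^2/2 .$$
Fix this $\xi$. Then $|A_1|\ge\rho|A|/2$, and at most $|A_1|^2/16$ pairs in $A_1^2$ are bad.

Let $A_2$ consist of the points of $A_1$ with at most $|A_1|/4$ bad partners in $A_1$. It is a cone, and $|A_2|\ge\frac34|A_1|\ge cK$ with $c=\rho^2/3$. For $a,a'\in A_2$, at least $|A_1|/2$ points $a''\in A_1$ are bad with neither. Each gives a different representation $a-a'=(a+a'')-(a'+a'')$ as a difference of two elements of $Z$. Since $A_2=-A_2$, the bound (10) yields
$$|A_2+A_2|\le 2|Z|^2/|A_1|\le M|A_2|,$$
where $M$ depends only on $t$ and $\epsilon$.

We claim that the cone $E=A_2+A_2$ is a subspace. Let $a\in E+E$. The $q-1$ translates $\lambda a+A_2$, with $\lambda\ne0$, lie in the fivefold sumset of $A_2$. By (F3), this sumset has size at most $M^5|A_2|$. If $q-1>M^5$, two translates meet. Then $(\lambda-\lambda')a\in E$ for some $\lambda\ne\lambda'$, and so $a\in E$. Hence $E$ is closed under addition, and it is a subspace because $q$ is prime.

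Finally, $A_2\subseteq E$ because $a=a/2+a/2$. Thus $cK\le|E|\le MtK$. Both $|E|$ and $K$ are powers of $q$, so $|E|=K$ once $q>\max(1/c,Mt)$. □

**Lemma 5.2.** *Let $t\ge1$, $c\in(0,1)$ and $q>\lceil2t/c\rceil^2$. Let $T\subseteq\mathcal B$ be invariant under all moves, with $|T|\le tK$. If an $r$-dimensional subspace $E$ satisfies $|T\cap E|\ge cK$, then $E=H$.*

*Proof.* Let $g$ be a move of the second or third kind in (4), so that $g^q$ is the identity. We first show that

$$|E\cap g^jE|>2K/q\quad\text{for some }0<j<q. \tag{11}$$

Otherwise, put $m_0=\lceil2t/c\rceil$. The sets $g^j(T\cap E)$ for $0\le j<m_0$ lie in $T$, have size at least $cK$, and meet pairwise in at most $2K/q$ points. Their union has size at least $2tK-m_0^2K/q>tK$, which is impossible.

*Closure.* Distinct $r$-dimensional subspaces meet in at most $K/q$ points. For linear $g$, (11) therefore gives $g^jE=E$, and so $gE=E$ because $q$ is prime. Applying this to the moves $(z+w,w)$ and $(z,w+z)$ shows that $(z,w)\in E$ implies $(w,0),(0,z)\in E$. Applying it again gives $(0,w),(z,0)\in E$. Hence $E=E_0\times E_0$ for a subspace $E_0$ of dimension $|\Sigma|$.

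Suppose that $P(E_0)\not\subseteq E_0$ for one of the maps $P$. Some linear functional vanishing on $E_0$, composed with $P$, is then a nonzero polynomial of degree at most two on $E_0$. By the Schwartz–Zippel lemma, $P(z)\in E_0$ for at most a $2/q$ fraction of $z\in E_0$. Since $g^j(z,w)=(z,w+jP(z))$, this contradicts (11). So $E_0$ is closed under squaring and under all pullbacks.

*Blocks.* By polarization, $E_0$ is closed under coordinatewise products. The indicator of a nonzero level set of $z$ is a polynomial in $z$ without constant term, so it lies in $E_0$ whenever $z$ does. The sets whose indicators lie in $E_0$ are closed under intersections and differences. Consequently, $E_0$ is spanned by the indicators of $|\Sigma|$ disjoint nonempty subsets of $\Omega$. We call these subsets blocks.

*Balance.* Since $T\subseteq\mathcal B$, at least a fraction $c>1/q$ of $E_0$ is balanced. Suppose that $d_\tau(B)\neq0$ for some block $B$ and type $\tau$. Fix the values of $z$ on the other blocks. Balance requires the function
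$$\lambda\mapsto d_\tau(\{\omega\notin B:z_\omega=\lambda\})$$
to be nonzero exactly at the value of $z$ on $B$. At most one of the $q$ values can satisfy this, a contradiction. So $d_\tau(B)=0$ for every block and type.

A block without labels would have $d_\tau(B)>0$ for some $\tau$. Each of the $|\Sigma|$ blocks therefore contains exactly one label. The block of $b$ contains $\mu_b$ sites of the same type as $b$, and no other sites. As $\sum_b\mu_b=|\Pi|$, the blocks cover all sites. Thus $E_0=H_{\sigma'}$ for a type-preserving map $\sigma'$.

Closure under pullbacks now says that $z_{\sigma'(f_e(j))}=z_{f_e(\sigma'(j))}$ for all $z\in E_0$. The label coordinates of $z$ are free, so $\sigma'(f_e(j))=f_e(\sigma'(j))$. Hence $\sigma'$ is a solution, and $\sigma'=\sigma$. □

**Lemma 5.3 (Uncertainty Principle).** *For each $\eta\in(0,1)$, the following holds for all primes $q\ge q_1(\eta)$. Let $F\in W$ satisfy $F\perp h$ and $\|F\|=1$. Put*
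$$L=\{a\notin H:|F(a)|\le\eta\},\qquad L'=\{\xi\notin H^\perp:|\tilde F(\xi)|\le\eta\}.$$
*Then $\|F\mathbf 1_L\|+\|\tilde F\mathbf 1_{L'}\|_*\ge1/2$.*

*Proof.* Let $t=\eta^{-2}$, $T=\{|F|>\eta\}$ and $T'=G\setminus L'$. The set $T$ is invariant under all moves, lies in $\mathcal B$, and has size at most $tK$. The set $T'$ is a cone of size at most $(t+1)K'$.

Write $F=F\mathbf 1_L+U_1+U_2$, where $U_1=F\mathbf 1_H$ and $U_2=F\mathbf 1_{T\setminus H}$. All three terms are invariant under nonzero scalars. Parseval's identity and the triangle inequality give

$$1\le\|\tilde F\mathbf 1_{L'}\|_*+\|F\mathbf 1_L\|+\|\tilde U_1\mathbf 1_{T'}\|_*+\|\tilde U_2\mathbf 1_{T'}\|_*. \tag{12}$$

If a scalar-invariant function $U$ is supported on $A$, then (5) and Cauchy–Schwarz give, for any set $B$,

$$\|\tilde U\mathbf 1_B\|_*^2\le\frac{\|U\|^2}{N}\Big(I(A,B)+\frac{|A||B|}{(q-1)^2}\Big). \tag{13}$$

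Since $F\perp h$, the transform $\tilde U_1$ vanishes on $H^\perp$. Each $\xi\notin H^\perp$ is orthogonal to exactly $K/q$ points of $H$. Applying (13) with $A=H$ and $B=T'\setminus H^\perp$ gives $\|\tilde U_1\mathbf 1_{T'}\|_*^2=O(t/q)$.

Next, $I(T\setminus H,T')<N/100$ for large $q$. Otherwise Lemma 5.1, with parameters $t+1$ and $1/100$, gives an $r$-dimensional subspace $E$ with $|(T\setminus H)\cap E|\ge cK$. Lemma 5.2 then forces $E=H$, which is disjoint from $T\setminus H$. So (13) gives $\|\tilde U_2\mathbf 1_{T'}\|_*^2\le1/100+O(t^2/q^2)$.

For large $q$, the last two terms of (12) therefore sum to at most $1/2$. □

From now on, set $\eta=\alpha\sqrt\theta/80$ and $\delta_0=\alpha^{3/2}/160$, and fix an odd prime $q\ge q_1(\eta)$. For $F\in V$, write
$$F=\kappa_0h+F',\qquad F'\perp h,\qquad \nu=\|F'\|.$$
Since $\bar\ell(F)=0$, equations (7) and (8) give

$$\ell(F)=\kappa_0(J/\theta-2)+\Lambda,\qquad \mathbb E\Lambda=0,\qquad\mathbb E\Lambda^2\le2\nu^2/\theta, \tag{14}$$

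where $\Lambda=\ell(F')-\bar\ell(F')$.

**Lemma 5.4.** *Let $F\in V$. If $\nu>0$, then for every $\delta>0$,*

$$\Pr(|\ell(F)|<\delta)\le5\delta\sqrt\theta/\nu+\alpha/8. \tag{15}$$

*If $\|F\|\ge1$, then $\Pr(|\ell(F)|<\delta_0)\le\alpha/4$.*

*Proof.* Apply Lemma 5.3 to $F'/\nu$. Either $\|F'\mathbf 1_L\|\ge\nu/4$ or $\|\tilde F'\mathbf 1_{L'}\|_*\ge\nu/4$. Note that $F=F'$ on $L$ and $\tilde F=\tilde F'$ on $L'$.

Consider the terms of (6) indexed by $L$ in the first case, and by $L'$ in the second. They are independent of each other and of all remaining terms. After centering, each is bounded by $\eta\nu/\theta$. Their total variance satisfies
$$\varsigma^2\ge\frac34\cdot\frac{\nu^2}{16\theta}\ge\frac{\nu^2}{25\theta}.$$
Condition on the remaining terms. By (F4), the sum falls in any given interval of length $2\delta$ with probability at most
$$\frac\delta\varsigma+\frac{2\eta\nu}{\theta\varsigma}\le\frac{5\delta\sqrt\theta}\nu+\frac{10\eta}{\sqrt\theta}.$$
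This proves (15).

For the second claim, we may assume $\|F\|=1$. If $\nu^2>\alpha\theta/16$, it follows from (15). Otherwise $|\kappa_0|\ge0.99$ and $\mathbb E\Lambda^2\le\alpha/8$. Since $J$ is a nonnegative integer and $\theta<1/4$, we always have $|J/\theta-2|\ge2$. By (14), the event $|\ell(F)|<\delta_0$ then requires $|\Lambda|\ge1$. This has probability at most $\alpha/8$. □

**Lemma 5.5.** *For a sufficiently large absolute constant $C$, the following holds whenever $\gamma'=(1-C\sqrt\gamma)\gamma$ is positive. For every $F\in V$ and every random variable $\psi\in[0,1]$ with $\mathbb E\psi\le\gamma'$,*
$$\mathbb E\,\psi|\ell(F)|\le(\tfrac12-\sqrt\gamma)\,\mathbb E|\ell(F)|.$$

*Proof.* Put $M=\mathbb E|\ell(F)|$. If $\nu>0$, then (15) with $\delta=\nu/(20\sqrt\theta)$ gives $M\ge\delta/2$. So in all cases $\nu\le40\sqrt\theta M$.

By (14) and Cauchy–Schwarz, $|\mathbb E\Lambda\mathbf 1_{J=0}|=|\mathbb E\Lambda\mathbf 1_{J>0}|\le2\nu$. As $\ell(F)$ has mean zero,
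$$M\ge2\,|\mathbb E\,\ell(F)\mathbf 1_{J=0}|\ge4|\kappa_0|(1-2\theta)-4\nu .$$
Hence $|\kappa_0|\le(1+O(\sqrt\theta))M/4$.

We have $\gamma'\le2\theta$ and $|J/\theta-2|\le(1+J(J-1)/2)/\theta$. By (8), (14) and Cauchy–Schwarz,
$$\mathbb E\,\psi|\ell(F)|\le|\kappa_0|\,\frac{\gamma'+2\theta^2}{\theta}+2\nu\le\Big(\frac{\gamma'}{4\theta}+O(\sqrt\gamma)\Big)M .$$
The implied constant is absolute and does not depend on $C$. Finally,
$$\frac{\gamma'}{4\theta}\le\frac{1-C\sqrt\gamma}{2(1-\gamma)}\le\frac12-\Big(\frac C2-1\Big)\sqrt\gamma ,$$
which proves the claim for large $C$. □

Fix such a constant $C\ge2\cdot10^6$.

**Lemma 5.6.** *Suppose $p\ge1$. With probability $1-o(1)$ as $N\to\infty$, the data in Algorithm 1 satisfy (1), and $X$ is $(\alpha,C/(\alpha^4\gamma))$-conditioned and has the null space property at level $\gamma'=(1-C\sqrt\gamma)\gamma$.*

*Proof.* By (8) and (9), the responses are corrupted independently, each with probability at most $2\theta<\gamma$. So (1) holds with probability $1-o(1)$.

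For a unit vector $v\in\mathbb R^p$, we have $x_i^Tv=\ell_i(F)$, where $F=\sum_jv_jF_j\in V$ and $1\le\|F\|\le2$. Cauchy–Schwarz in (6) gives $\|x_i\|_2\le4N/\theta$, and (7) gives $\mathbb Ex_ix_i^T\preceq(8/\theta)I$. The expected squared Frobenius error of the empirical second-moment matrix is at most $(4N/\theta)^4/n=o(1)$. Hence $\lambda_{\max}(XX^T)\le9n/\theta$ with probability $1-o(1)$.

The slabs $\{x:|x^Tv|<\delta\}$ have VC dimension $O(p)=O(N)$. By (F5) and Markov's inequality, with probability $1-o(1)$ all their empirical probabilities are within $N^{-2}$ of the true ones. Assume that this holds.

By Lemma 5.4, for each unit $v$ at most $\alpha n/2$ samples have $|x_i^Tv|<\delta_0$. Therefore $\zeta_\alpha\ge\alpha n\delta_0^2/2$, and
$$\frac{\lambda_{\max}(XX^T)}{\zeta_\alpha}\le\frac{18\cdot160^2}{\theta\alpha^4}\le\frac C{\alpha^4\gamma}.$$

Now let $\gamma'>0$. Write $\pi(\delta)=\Pr(|x_1^Tv|\ge\delta)$, and let $\pi_n(\delta)$ be its empirical version. For $|S|\le\gamma'n$,
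$$\frac{\|X^Tv\|_1}n=\int_0^\infty\pi_n(\delta)\,d\delta,\qquad\frac{\|X_S^Tv\|_1}n\le\int_0^\infty\min(\gamma',\pi_n(\delta))\,d\delta .$$
The integrands vanish beyond $4N/\theta$. Replacing $\pi_n$ by $\pi$ thus changes each integral by $o(1)$, uniformly in $v$.

After this replacement, the first integral is $M=\mathbb E|\ell(F)|$, which is at least $\delta_0/2$ by Lemma 5.4. The second is the maximum of $\mathbb E\psi|\ell(F)|$ over the variables $\psi$ of Lemma 5.5, so it is at most $(\frac12-\sqrt\gamma)M$. The null space property follows for large $N$. □

**Theorem 5.7.** *Assume the randomized ETH. There is an absolute constant $C$ such that the following holds for all fixed $\alpha\in(0,1)$ and $\gamma\in(0,1/2)$. Consider the instances $y=X^T\beta^*+u$ with $\|u\|_0\le\gamma n$ in which*

1. *$X$ is $(\alpha,\,C/(\alpha^4\gamma))$-conditioned, and*
2. *$X$ has the null space property at level $(1-C\sqrt\gamma)\gamma$.*

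*No randomized polynomial-time algorithm returns, on every such instance and with probability at least $2/3$, a vector $\hat\beta$ with $\|\hat\beta-\beta^*\|_2\le\|\beta^*\|_2/20$. In particular, none recovers $\beta^*$ exactly.*

*Proof.* Suppose that $\mathcal A$ is such an algorithm, and fix $\epsilon>0$. Take a 3-CNF formula on $s$ variables with at most one satisfying assignment. Apply (F2). Each resulting formula has $O_\epsilon(s)$ clauses and at most one satisfying assignment.

Convert each formula to a labeling instance, using a constant $k$ chosen below. Run Algorithm 1 for every histogram, stopping $\mathcal A$ when its polynomial time bound expires. Accept if some output encodes a satisfying assignment. An unsatisfiable formula is never accepted.

Suppose that the formula is satisfiable. In some run, the labeling instance has a unique solution $\sigma$ and $\mu$ is its histogram. By Lemma 5.6 and (9), with probability at least $2/3-o(1)$ this run has
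$$\|\hat F-h\|\le2\|\hat\beta-\beta^*\|_2\le1/10 .$$
If $p=0$, then $\hat F=h$ and the bound is immediate.

The set $\{\hat F\ge1/2\}$ then differs from $H$ in at most $K/25$ points. In Line 7, the label $\sigma(j)$ receives at least $24K/25$ votes. Any other label $b$ receives at most $K/q+K/25$ votes, because $z_j=z_b$ defines a proper subspace of $H$. Hence $\hat\sigma=\sigma$, and the formula is accepted.

It remains to bound the time. For fixed $k$, there are at most $(|\Pi|+1)^{|\Sigma|}=\mathrm{poly}(s)$ histograms. Each run takes time $N^{O(1)}$, with an exponent independent of $k$. By (3),
$$N=q^{2|\Omega|}\le O_{k,q}(1)\cdot q^{O_\epsilon(s)/k}.$$
The prime $q$ depends only on $\alpha$ and $\gamma$. So for a large enough constant $k$, the total time is $2^{2\epsilon s}\mathrm{poly}(s)$. A constant number of repetitions raises the acceptance probability above $2/3$. Since $\epsilon$ was arbitrary, this contradicts (F1). □

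Let $\gamma_{\rm poly}(\alpha,\kappa)$ be the supremum of the ratios $\gamma<1/2$ for which some randomized polynomial-time algorithm solves (1) exactly on all $(\alpha,\kappa)$-conditioned designs.

**Theorem 5.8.** *Let $\alpha\in(0,1)$ and $\kappa\ge1$. On $(\alpha,\kappa)$-conditioned designs, $\beta^*$ is uniquely determined whenever $\gamma\le(1-\alpha)/2$. Under the randomized ETH,*
$$\frac{(1-\alpha)^2}{4\kappa}\ \le\ \gamma_{\rm poly}(\alpha,\kappa)\ \le\ \frac{C}{\alpha^4\kappa}.$$
*The lower bound is unconditional and is achieved by $\ell_1$ regression.*

*Proof.* If $\gamma\le(1-\alpha)/2$, any two solutions of (1) fit at least $\alpha n$ common samples. They coincide because $\zeta_\alpha>0$.

The upper bound is trivial if $C/(\alpha^4\kappa)\ge1/2$. Otherwise it is Theorem 5.7 with $\gamma=C/(\alpha^4\kappa)$.

For the lower bound, write $\lambda_{\max}=\lambda_{\max}(XX^T)$ and let $v$ be a unit vector. The $\lceil\alpha n\rceil$ entries of $X^Tv$ of smallest magnitude have squared sum at least $\lambda_{\max}/\kappa$. So at least $(1-\alpha)n$ entries have magnitude at least $\sqrt{\lambda_{\max}/(\kappa n)}$. For $|S|\le\gamma n$, Cauchy–Schwarz gives $\|X_S^Tv\|_1\le\sqrt{\gamma n\lambda_{\max}}$. Therefore

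$$\|X^Tv\|_1-2\|X_S^Tv\|_1\ge\sqrt{n\lambda_{\max}}\Big(\frac{1-\alpha}{\sqrt\kappa}-2\sqrt\gamma\Big). \tag{16}$$

This is positive for $\gamma<(1-\alpha)^2/(4\kappa)$, and (2) applies. □

## 6 CONCLUSION

Under the randomized ETH, subset strong convexity and smoothness make robust regression identifiable well beyond the range in which it is tractable. At subset condition number $\kappa$, polynomial-time algorithms tolerate a corruption ratio of order $1/\kappa$. Knowing the ratio does not change this order. On the hard designs with small $\gamma$, $\ell_1$ regression is optimal even in the leading constant.

The lower bound concerns worst-case designs and does not apply to particular ensembles such as Gaussian covariates. It excludes polynomial time but leaves quasi-polynomial time open. We have not optimized the constant $C$ or the dependence on $\alpha$.

## APPENDIX

## A ADDITIONAL THEORETICAL ANALYSIS

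The same separation holds with dense noise.

**Theorem A.1.** *Let $X$ be $(\alpha,\kappa)$-conditioned, and let $y=X^T\beta^*+u+\varepsilon$ with $\|u\|_0\le\gamma n$.*

1. *If $\gamma\le(1-\alpha)/2$, then least trimmed squares over subsets of size $n-\lfloor(1-\alpha)n/2\rfloor$ has error at most $2\|\varepsilon\|_2/\sqrt{\zeta_\alpha}$.*
2. *If $\Delta=(1-\alpha)/\sqrt\kappa-2\sqrt\gamma>0$, then $\ell_1$ regression has error at most $2\|\varepsilon\|_2/(\Delta\sqrt{\lambda_{\max}})$.*
3. *Theorem 5.7 remains true if independent Gaussian noise of any prescribed rational variance is added to the responses, which are then given to polynomial precision.*

*Proof.* (1) Some subset of the stated size is uncorrupted, and $\beta^*$ has residual norm at most $\|\varepsilon\|_2$ on it. The minimizer $\hat\beta$ therefore has residual norm at most $\|\varepsilon\|_2$ on its own subset. The intersection $S$ of the two subsets has at least $\alpha n$ elements, and $\|X_S^T(\hat\beta-\beta^*)\|_2\le2\|\varepsilon\|_2$.

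(2) Put $v=\hat\beta-\beta^*$ and $S=\operatorname{supp}(u)$. Optimality and the triangle inequality give $\|X^Tv\|_1-2\|X_S^Tv\|_1\le2\|\varepsilon\|_1\le2\sqrt n\,\|\varepsilon\|_2$. Now apply (16).

(3) Algorithm 1 can add the noise itself before calling $\mathcal A$. □
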